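# Distribution Feedback Accelerates Steering by at Most a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dissimilarity-based Markov Decision Process (DMDP) chooses its action from the current state distribution, which is difficult to observe. This paper asks how much time that observation saves. Suppose that distribution feedback brings every initial distribution within total variation distance $\varepsilon$ of a target in at most $T$ steps. For $\varepsilon<1/4$, we prove that a single action sequence brings all initial distributions within $\varepsilon+\delta$ in $O\big(T\Lambda^3\log(2/\delta)/(1-4\varepsilon)\big)$ steps. Here $\Lambda$ is one plus the Shannon capacity of any one action, so $\Lambda\le 1+\log n$ on $n$ states. The target need not be an equilibrium, and no mixing or continuity is assumed. The threshold $1/4$ is sharp. For a fixed number of possible initial distributions, the worst-case speed-up from feedback is $\Theta(\log n)$. For every $\varepsilon<1/2$, a list of action sequences whose size is independent of the state space suffices, again with a slowdown of order $\Lambda^3$. The main argument shows that a steerable system that retained its initial condition for too long could transmit information above its capacity.

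## 1 Introduction

Controlling a state distribution raises a question about information: how much faster can a controller reach a target if it knows the current distribution? Shen et al. (2026) introduced DMDPs, building on the stability theory of Gros and Zanon (2022). A DMDP policy maps the state distribution to one action shared by all realizations. A single trajectory generally does not reveal this distribution, and their deployment certificates assume a uniform bound on the error of its estimate. An open-loop controller needs no estimate, but it must use the same actions for every initial distribution.

Neighboring theories do not determine the cost of this restriction. For switched linear systems, every initial state may admit a convergent switching sequence although no sequence works for all of them (Stanford and Urbano, 1994). Results on products of stochastic matrices and on ergodic blind MDPs assume that some or all long products forget the initial state (Chevalier et al., 2017; Chatterjee et al., 2024). Cut-matching games produce short mixing products, but all their matrices preserve the same distribution (Khandekar et al., 2009). In a DMDP, the actions that bring one distribution to the target can move another away from it. Table 1 lists these differences, and Appendix B gives details.

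**Table 1:** Comparison with related results.

| Approach | General state space | No common invariant distribution needed | Forgetting derived from steerability | Polylogarithmic length |
|---|:-:|:-:|:-:|:-:|
| Products of stochastic matrices | ✗ | ✓ | ✗ | ✗ |
| Ergodic blind MDPs | ✗ | ✓ | ✗ | ✗ |
| Cut-matching games | ✗ | ✗ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

We overcome the lack of a common invariant distribution by using the controller as a transmitter. Steerability allows a difference between initial distributions to be imitated by a difference between action sequences. If no short continuation could erase that difference, the controller could write one symbol after another into the state and exceed the capacity of the transition kernel.

Our contributions are as follows:

- **Open-loop steering with polylogarithmic slowdown.** Theorem 1 converts distribution feedback with error below $1/4$ into one action sequence. The slowdown is of order $\Lambda^3$ for all initial distributions and of order $\Lambda$ for a fixed number of them.
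- **Finite-dimensional reduction below error $1/2$.** Theorem 2 gives a short action sequence that maps all distributions close to a linear space whose dimension depends only on the feedback error. The amount of information needed about the initial distribution is then independent of the state space.
- **Consequences for optimal policies and nonlinear systems.** Corollary 1 bounds the open-loop settling time in terms of the optimal DMDP value. Corollary 2 treats nonlinear systems with Gaussian noise in the Wasserstein distance.
- **Lower bounds.** Theorem 3 shows that the threshold $1/4$ is sharp. It also shows that a logarithmic slowdown is necessary, even for two initial distributions.

## 2 Steering Times of Dissimilarity-Based MDPs

Section 2.1 defines the two times to be compared, and Section 2.2 states our assumption on the dynamics.

### 2.1 Feedback and Open-Loop Steering

Let $\mathcal S$ be a standard Borel space, $M(\mathcal S)$ the set of its probability measures, and $\rho_\star\in M(\mathcal S)$ the target. Each action $a$ in an arbitrary set $\mathcal A$ has a Markov kernel $P_a$. Under a policy $\psi:M(\mathcal S)\to\mathcal A$, the distribution follows
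$$\rho_{k+1}=\rho_kP_{a_k},\qquad a_k=\psi(\rho_k).$$
A *word* is a finite, possibly empty, action sequence $w=a_1\cdots a_k$. Its length is $|w|=k$, and $P_w=P_{a_1}\cdots P_{a_k}$.

For a finite signed measure $\xi$, write $\|\xi\|_1=|\xi|(\mathcal S)$ and $\|\xi\|=\frac12\|\xi\|_1$. Markov kernels do not increase these norms. The *overlap* of two positive measures is $\operatorname{ov}(\mu,\nu)=(\mu\wedge\nu)(\mathcal S)$, which equals $1-\|\mu-\nu\|$ for probability measures. Logarithms are natural.

**Definition 1 (Steering times).** The feedback time $T_{\mathsf{fb}}(\varepsilon)$ is the least integer $T\ge1$ such that every $\rho\in M(\mathcal S)$ has a word $\mathsf w(\rho)$ with
$$|\mathsf w(\rho)|\le T,\qquad \|\rho P_{\mathsf w(\rho)}-\rho_\star\|\le\varepsilon. \tag{1}$$
For $\mathcal P\subseteq M(\mathcal S)$, the open-loop time $T_{\mathsf{ol}}(\varepsilon;\mathcal P)$ is the least length of a word $w$ with $\|\rho P_w-\rho_\star\|\le\varepsilon$ for all $\rho\in\mathcal P$. Either time may be infinite.

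Condition (1) holds exactly when some DMDP policy reaches the $\varepsilon$-ball within $T$ steps from every initial distribution. Indeed, a policy generates one word for each initial distribution. Conversely, playing the first action of a shortest successful word defines a policy.

### 2.2 Capacity of an Action

**Assumption 1.** There are an action $a_0$, a measure $m\in M(\mathcal S)$, and a constant $\mathsf C<\infty$ such that
$$\mathrm{KL}\big(P_{a_0}(s,\cdot)\,\|\,m\big)\le\mathsf C\qquad\text{for all }s\in\mathcal S.$$
We write $\Lambda=1+\mathsf C$.

Assumption 1 is in force throughout. The least admissible $\mathsf C$ is the Shannon capacity of $P_{a_0}$. On $n$ states, the uniform measure $m$ gives $\mathsf C=\log n$.

By convexity, $\mathrm{KL}(\rho P_{a_0}\|m)\le\mathsf C$ for every $\rho$. Hence, if the conditional law of $Z$ given a random variable $U$ always has the form $\rho_UP_{a_0}$, their mutual information satisfies
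$$I(U;Z)\le\mathbb E\,\mathrm{KL}(\rho_UP_{a_0}\|m)\le\mathsf C. \tag{2}$$

## 3 From Distribution Feedback to Open-Loop Steering

Section 3.1 merges a few distributions, and Section 3.2 passes to all of $M(\mathcal S)$. Sections 3.3 and 3.4 state the main bounds and their consequences. All proofs are in Appendix A.

### 3.1 Merging Finitely Many Distributions

**Definition 2 (Merging).** Let $r\ge2$ be an integer, $L\ge1$, and $\beta>0$. The system is *$(r,L,\beta)$-merging* if, for any $\mu_1,\dots,\mu_r\in M(\mathcal S)$, there are a word $w$ with $|w|\le L$ and indices $i\ne j$ such that $\operatorname{ov}(\mu_iP_w,\mu_jP_w)\ge\beta$.

**Lemma 1.** *Suppose that $T=T_{\mathsf{fb}}(\varepsilon)<\infty$ and $\zeta:=1-2\varepsilon-1/r>0$. Then the system is $\big(r,\ 3r\zeta^{-2}T\Lambda,\ \zeta/(r-1)\big)$-merging.*

**Lemma 2.** *Suppose that $\varepsilon<1/4$ and $T=T_{\mathsf{fb}}(\varepsilon)<\infty$. For any $\mu,\nu\in M(\mathcal S)$, there is a word $w$ with $|w|\le325\,T\Lambda$ such that*
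$$\|\mu P_w-\nu P_w\|\le\Big(1-\frac{1-4\varepsilon}{24}\Big)\|\mu-\nu\|.$$

**Intuition behind Lemmas 1 and 2.** Steer $\mu_1,\dots,\mu_r$ to the target one after another. The final image of $\mu_i$ is then close to the image of $\rho_\star$ under a suffix of the word played. Starting near $\rho_\star$, the controller can therefore write the symbol $i$ by playing that suffix. It can then steer the *average* over its possible choices back to the target and write again. By (2), some symbol must become hard to read within $O(\Lambda)$ rounds. The actions that obscure it also merge the original distributions. Lemma 2 applies this argument to three auxiliary distributions, which gives the optimal dependence on $1-4\varepsilon$.

### 3.2 Reducing the Dimension of All Distributions

The next lemma shows that merging removes a definite amount of energy from any sufficiently spread family of functions. The amount does not depend on the number of functions.

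**Lemma 3.** *Suppose that the system is $(r,L,\beta)$-merging. Let $\sigma\in M(\mathcal S)$, and let a measurable $F:\mathcal S\to\mathbb R^J$ satisfy*
$$\int FF^\top d\sigma\preceq I_J,\qquad\int|F|^2d\sigma=r.$$
*There is a word $w$ with $|w|\le L+1$ such that, for $Y\sim\sigma$ and $Z\sim P_w(Y,\cdot)$,*
$$\mathbb E\,\big|F(Y)-\mathbb E[F(Y)\mid Z]\big|^2\ge c/\Lambda,$$
*where $c>0$ depends only on $r$ and $\beta$.*

**Proposition 1.** *Suppose that the system is $(r,L,\beta)$-merging, and let $\eta\in(0,1)$. There are a word $w$ with $|w|\le K(r,\beta)L\Lambda^2/\eta$ and a linear space $V$ of finite signed measures, with $\dim V\le r-1$, such that*
$$\min_{v\in V}\|\rho P_w-v\|_1\le\eta\qquad\text{for every }\rho\in M(\mathcal S).$$

### 3.3 Main Bounds

**Theorem 1 (One action sequence).** *There is an absolute constant $K$ with the following property. Let $\varepsilon\in[0,1/4)$, $\delta\in(0,1)$, and $T=T_{\mathsf{fb}}(\varepsilon)<\infty$. Every nonempty $\mathcal P\subseteq M(\mathcal S)$ admits a word $w$ with*
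$$|w|\le\frac{K}{1-4\varepsilon}\;T\,\Lambda\,\min\{|\mathcal P|,\Lambda^2\}\,\log\frac2\delta \tag{3}$$
*such that, for all $\mu,\nu\in\mathcal P$,*
$$\|\mu P_w-\nu P_w\|\le\delta,\qquad\|\mu P_w-\rho_\star\|\le\varepsilon+\delta.$$
*In particular, the right-hand side of (3) bounds $T_{\mathsf{ol}}(\varepsilon+\delta;\mathcal P)$.*

For fixed $\varepsilon$ and $\delta$, feedback thus saves at most a factor $O(\log^3n)$ on $n$ states. It is essential that (1) covers mixtures. Cyclic shifts steer every point mass exactly to a given point mass, yet they never merge two of them.

**Theorem 2 (A bounded list of action sequences).** *Let $r\ge2$ be an integer, $\varepsilon<\frac12(1-\frac1r)$, $\delta\in(0,1)$, and $T=T_{\mathsf{fb}}(\varepsilon)<\infty$. The following hold with a constant $K$ depending only on $r$ and $\varepsilon$.*

1. *One word of length at most $KT\Lambda^3/\delta$ maps every distribution within $\|\cdot\|_1$-distance $\delta/2$ of a fixed linear space of dimension at most $r-1$.*
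2. *There is a list of at most $K\delta^{-(r-2)}$ words, each of length at most $KT\Lambda^3/\delta$, such that every $\rho$ satisfies $\|\rho P_w-\rho_\star\|\le\varepsilon+\delta$ for some $w$ in the list.*

Thus $(r-2)\log_2(1/\delta)+O_{r,\varepsilon}(1)$ bits about the initial distribution suffice. Shen et al. (2026) assume a finite-dimensional representation of the distributions. Part 1 derives an approximate one from steerability, after a fixed initial sequence of actions.

### 3.4 Consequences for Optimal Policies and Nonlinear Systems

Let $V_\star[\rho_0]=\inf_\psi\sum_{k\ge0}\mathcal L[\rho_k,\psi(\rho_k)]$ be the undiscounted optimal value of a DMDP with stage cost $\mathcal L$.

**Corollary 1.** *Suppose that $\mathcal L[\rho,a]\ge\kappa(\|\rho-\rho_\star\|)$ for a class-$\mathcal K$ function $\kappa$, that $V_\star[\rho P_{a_0}]<\bar V<\infty$ for all $\rho$, and that some action preserves $\rho_\star$. For each $\delta\in(0,1)$, one action sequence achieves $\|\rho_k-\rho_\star\|\le\delta$ for every initial distribution and every*
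$$k\ge K\Big\lceil\frac{\bar V}{\kappa(1/8)}\Big\rceil\Lambda^3\log\frac2\delta+\Big\lceil\frac{\bar V}{\kappa(\delta/2)}\Big\rceil,$$
*where $K$ is absolute.*

The three hypotheses hold when Theorem 1 of Shen et al. (2026) applies on all of $M(\mathcal S)$ with total variation as the dissimilarity and the stage cost. By Pinsker's inequality, a KL stage cost satisfies the first hypothesis with $\kappa(t)=2t^2$.

**Corollary 2.** *Consider $s_{k+1}=G(s_k,a_k)+\varsigma\xi_k$ in $\mathbb R^d$, with independent standard Gaussian $\xi_k$, $\varsigma>0$, and $|G|\le R$. Let $G(\cdot,a_0)$ be $\ell$-Lipschitz. Suppose that feedback brings every distribution within $W_1$-distance $\varepsilon\le\varsigma/(2\ell)$ of $\rho_\star$ in at most $T$ steps, where $T\ge1$. For each $\delta\in(0,1)$, one word brings all distributions within $W_1$-distance $\varepsilon+2R\delta$ of $\rho_\star$. Its length is at most*
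$$KT\Big(1+\frac d2\log\Big(1+\frac{R^2}{d\varsigma^2}\Big)\Big)^3\log\frac2\delta,$$
*where $K$ is absolute.*

The slowdown is polynomial in $d$ and polylogarithmic in $R/\varsigma$. The standard forgetting bound from the overlap of the Gaussian kernels is exponential in $R^2/\varsigma^2$.

## 4 Lower Bounds

The following examples have finite state spaces and compact action spaces.

**Theorem 3.**

1. *For every $\varepsilon\in(0,1/4]$, there is a two-state system with $T_{\mathsf{fb}}(\varepsilon)=1$ in which every word satisfies*
$$\max_\rho\|\rho P_w-\rho_\star\|=\varepsilon+\tfrac12(4\varepsilon)^{|w|}.$$
2. *For every $\varepsilon\in(0,1/4]$ and all integers $T\ge1$ and $n\ge3T$, there are an $n$-state system with $T_{\mathsf{fb}}(\varepsilon)\le T$ and a set $\mathcal P$ of two point masses such that*
$$T_{\mathsf{ol}}(\varepsilon';\mathcal P)\ge T\,\frac{\log(n/(3T))}{\log(1/\varepsilon)}\qquad\text{for every }\varepsilon'<1/2.$$
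3. *For every $n\ge2$, there is an $n$-state system with $T_{\mathsf{fb}}(0)=1$ and the following property. If every point mass is steered within distance $1/2$ of $\rho_\star$ by some word in a list of $N$ words, then one of these words has length at least $\log(n/4)/(2\log(3N))$.*

At $\varepsilon=1/4$, part 1 leaves the open-loop error at $1/2$ forever, so the threshold in Theorem 1 is sharp. Below the threshold, error $\varepsilon+\delta$ requires at least $\frac{4\varepsilon}{1-4\varepsilon}\log\frac1{2\delta}$ steps. The factor $(1-4\varepsilon)^{-1}\log(2/\delta)$ in (3) therefore cannot be improved in order.

Now fix $\varepsilon\in(0,1/4)$, $\delta\in(0,1/4]$, and a finite cardinality $|\mathcal P|\ge2$. Part 2 and Theorem 1 together give
$$\sup\ \frac{T_{\mathsf{ol}}(\varepsilon+\delta;\mathcal P)}{T_{\mathsf{fb}}(\varepsilon)}=\Theta(\log n),$$
where the supremum is over $n$-state systems with finite feedback time and sets $\mathcal P$ of that cardinality. Part 3 shows that bounded lists also need a logarithmic slowdown, even when feedback is exact.

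## 5 Conclusion

When distribution feedback achieves a total variation error below $1/4$, it can be replaced by one action sequence at a polylogarithmic cost in time. The threshold is sharp, and the worst-case cost is logarithmic for a fixed number of initial distributions. Below error $1/2$, the information needed about the initial distribution is independent of the state space.

Two questions remain open. For $\mathcal P=M(\mathcal S)$, the worst-case slowdown lies between orders $\Lambda$ and $\Lambda^3$, and we have not determined its exponent. We also do not know whether bounded lists with polylogarithmic slowdown exist for errors in $[1/2,1)$. Our results assert the existence of short words for a known model. They do not give an efficient algorithm, and the distributions may move far from the target before the word ends.

## Appendix A: Proofs of All Main Results

We use the chain rule, the data-processing inequality, and Fano's inequality, together with Pinsker's inequality $2\|\mu-\nu\|^2\le\mathrm{KL}(\mu\|\nu)$ and the Donsker–Varadhan inequality
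$$\int h\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,d\nu\qquad(h\ge0). \tag{4}$$
All of these can be found in Polyanskiy and Wu (2025). Each construction below selects only finitely many words, so no measurability of $\rho\mapsto\mathsf w(\rho)$ is needed.

### A.1 Proof of Lemma 1

**Step 1: Imitating initial distributions by words.** Define successively $u_i=\mathsf w(\mu_iP_{u_1\cdots u_{i-1}})$ for $i=1,\dots,r$. Put $u=u_1\cdots u_r$ and $v_i=u_{i+1}\cdots u_r$, with $v_r$ empty. By (1), $\|\mu_iP_u-\rho_\star P_{v_i}\|\le\varepsilon$. Hence
$$\|\mu_iP_u-\sigma P_{v_i}\|\le2\varepsilon\qquad\text{whenever }\|\sigma-\rho_\star\|\le\varepsilon. \tag{5}$$

**Step 2: Writing symbols.** Let $k=\lfloor2\mathsf C/\zeta^2\rfloor+1$ and $\sigma_0=\rho_\star$. For $t=1,\dots,k$, define
$$\bar\sigma_t=\frac1r\sum_{i=1}^r\sigma_{t-1}P_{v_i},\qquad z_t=\mathsf w(\bar\sigma_t),\qquad\sigma_t=\bar\sigma_tP_{z_t}.$$
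These objects are deterministic, and every $\sigma_t$ is within $\varepsilon$ of $\rho_\star$.

Draw independent uniform symbols $B_1,\dots,B_k\in\{1,\dots,r\}$. Start from an independent state with law $\rho_\star$, play
$$v_{B_1}z_1\,v_{B_2}z_2\cdots v_{B_k}z_k\,a_0,$$
and call the final state $Z$. By the chain rule and (2),
$$\sum_{t=1}^kI(B_t;Z\mid B_{t+1},\dots,B_k)=I(B_1,\dots,B_k;Z)\le\mathsf C<k\zeta^2/2.$$
There are therefore an index $t$ and values $b_{t+1},\dots,b_k$ of the later symbols such that, conditionally on these values, the mutual information between $B_t$ and $Z$ is less than $\zeta^2/2$. Let
$$x=z_t\,v_{b_{t+1}}z_{t+1}\cdots v_{b_k}z_k\,a_0.$$
Under this conditioning, $B_t$ remains uniform and the earlier symbols are averaged out. The law of $Z$ given $B_t=i$ is thus $\sigma_{t-1}P_{v_ix}$.

**Step 3: Returning to the initial distributions.** Let $E_1,\dots,E_r$ be any measurable partition of $\mathcal S$. Under the product of the marginals of $B_t$ and $Z$, the event $\{Z\in E_{B_t}\}$ has probability $1/r$. Pinsker's inequality gives
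$$\frac1r\sum_i\sigma_{t-1}P_{v_ix}(E_i)\le\frac1r+\frac\zeta2.$$
Put $\nu_i=\mu_iP_{ux}$. By (5),
$$\frac1r\sum_i\nu_i(E_i)\le\frac1r+\frac\zeta2+2\varepsilon=1-\frac\zeta2.$$
Choose the partition so that, on $E_i$, the density of $\nu_i$ with respect to $\sum_j\nu_j$ is the largest of the $r$ densities. Then $\nu_i(E_j)=(\nu_i\wedge\nu_j)(E_j)$, so
$$\frac{r\zeta}2\le\sum_{i<j}\big(\nu_i(E_j)+\nu_j(E_i)\big)\le\sum_{i<j}\operatorname{ov}(\nu_i,\nu_j).$$
Some pair therefore has overlap at least $\zeta/(r-1)$. Finally,
$$|ux|\le(k+1)rT+1\le(2\mathsf C\zeta^{-2}+3)rT\le3r\zeta^{-2}T\Lambda.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Put $\Delta=1-4\varepsilon$. By the Jordan decomposition, $\mu-\nu=\|\mu-\nu\|(\mu'-\nu')$ for some probability measures $\mu',\nu'$. It suffices to give an arbitrary pair, again denoted by $\mu,\nu$, an overlap of at least $\Delta/24$.

Let $u=\mathsf w(\mu)$ and $v=\mathsf w\big((\mu+\nu)/2\big)$, and define
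$$\alpha_1=(\mu P_u)\wedge(\tfrac12\mu P_v),\qquad\alpha_2=(\mu P_u)\wedge(\tfrac12\nu P_v).$$
Since $\min(a,b+c)\le\min(a,b)+\min(a,c)$ for nonnegative numbers,
$$\alpha_1(\mathcal S)+\alpha_2(\mathcal S)\ge\operatorname{ov}\big(\mu P_u,\tfrac12(\mu+\nu)P_v\big)\ge1-2\varepsilon.$$
Each mass is at most $1/2$, so each is at least $\Delta/2$.

Let $\mu_1,\mu_2$ be the normalizations of $\alpha_1,\alpha_2$, and let $\mu_3=\nu P_u$. For each pair $i<j$, there is $y\in\{u,v\}$ such that
$$\tfrac\Delta2\mu_i\le\mu P_y,\qquad\tfrac\Delta2\mu_j\le\nu P_y. \tag{6}$$
Indeed, take $y=v$ for $(i,j)=(1,2)$ and $y=u$ otherwise.

Apply Lemma 1 with $r=3$, for which $\zeta>1/6$. It gives a word $x$ with $|x|\le324\,T\Lambda$ and a pair $i<j$ with $\operatorname{ov}(\mu_iP_x,\mu_jP_x)\ge1/12$. For the corresponding $y$, (6) yields $\operatorname{ov}(\mu P_{yx},\nu P_{yx})\ge\Delta/24$. Also $|yx|\le325\,T\Lambda$. $\blacksquare$

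### A.3 Proof of Lemma 3

The constants in this proof depend only on $r$ and $\beta$.

**Step 1: Normalization.** Let $\tilde\sigma=|F|^2\sigma/r$, which is a probability measure. Let $\theta=F/|F|$, extended by a fixed unit vector where $F=0$. For every unit vector $x$,
$$\int\langle\theta,x\rangle^2d\tilde\sigma\le1/r.$$
If $|\theta-x|^2\le1/(2r)$, then $\langle\theta,x\rangle^2\ge1-1/(2r)$. By Markov's inequality, this event has $\tilde\sigma$-probability at most $2/(2r-1)$. A union of at most $r-1$ such events leaves probability at least $1/(2r-1)$. Sampling successively, independent $Y_1,\dots,Y_r\sim\tilde\sigma$ therefore satisfy
$$|\theta(Y_i)-\theta(Y_j)|^2>1/(2r)\qquad\text{for all }i\ne j \tag{7}$$
with probability at least $(2r)^{-r}$.

**Step 2: A separating projection.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^J$. Choose an integer $R$, depending only on $r$, so large that $r/R^2+3r^2\sqrt{2r}/R\le1/2$. For any points satisfying (7), a union bound shows that the conditions
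$$|\langle g,\theta(Y_i)\rangle|\le R,\qquad|\langle g,\theta(Y_i)-\theta(Y_j)\rangle|\ge3/R\qquad\text{for all }i\ne j \tag{8}$$
hold with probability at least $1/2$ over $g$. Let $a(g)$ be the $\tilde\sigma^{\otimes r}$-probability of (8). Then $\mathbb E\,a(g)\ge p:=(2r)^{-r}/2$.

Define
$$\Gamma_g(y,y')=\frac{\langle g,\theta(y)-\theta(y')\rangle}{|\theta(y)-\theta(y')|},\qquad b(g)=\iint e^{\Gamma_g^2/4}\,d\tilde\sigma\,d\tilde\sigma,$$
with $0/0=0$. For fixed $y,y'$, the variable $\Gamma_g$ is standard Gaussian or zero, so $\mathbb E\,b(g)\le\sqrt2$. Hence some $g$ satisfies $a(g)\ge p\,b(g)/2$. Fix this $g$. Since $a(g)\le1\le b(g)$,
$$a(g)\ge p/2,\qquad b(g)\le2/p.$$

Partition $[-R,R]$ into $2R^2$ intervals of length $1/R$. By the pigeonhole principle, there are intervals $I_1,\dots,I_r$ such that (8) and the conditions $\langle g,\theta(Y_i)\rangle\in I_i$ hold together with probability at least $c_1:=p(2R^2)^{-r}/2$. These intervals are at mutual distance at least $1/R$. Each set $A_i=\{y:\langle g,\theta(y)\rangle\in I_i\}$ has $\tilde\sigma(A_i)\ge c_1$.

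**Step 3: Merging separated sets.** Apply the merging property to the measures $\mu_i=\tilde\sigma(\cdot\mid A_i)$, and append $a_0$. This gives a word $w$ ending in $a_0$, with $|w|\le L+1$, and indices $i\ne j$ with $\operatorname{ov}(\mu_iP_w,\mu_jP_w)\ge\beta$.

Let $\tilde Y\sim\tilde\sigma$ and $\tilde Z\sim P_w(\tilde Y,\cdot)$. Let $\tilde Y'$ be a conditionally independent copy of $\tilde Y$ given $\tilde Z$. The function $q_i(z)=\mathbb P(\tilde Y\in A_i\mid\tilde Z=z)$ is the density of $\tilde\sigma(A_i)\mu_iP_w$ with respect to $\tilde\sigma P_w$. Thus $\mathbb E\min\{q_i(\tilde Z),q_j(\tilde Z)\}\ge c_1\beta$, and Jensen's inequality gives
$$\mathbb P(\tilde Y\in A_i,\ \tilde Y'\in A_j)=\mathbb E\,q_i(\tilde Z)q_j(\tilde Z)\ge(c_1\beta)^2.$$
For $D=\theta(\tilde Y)-\theta(\tilde Y')$, it follows that $\mathbb E|\langle g,D\rangle|\ge c_2:=(c_1\beta)^2/R$.

Both $\tilde Y$ and $\tilde Y'$ have law $\tilde\sigma$. By data processing and (2), $I(\tilde Y;\tilde Y')\le I(\tilde Y;\tilde Z)\le\mathsf C$. Applying (4) to their joint law and $\tilde\sigma\otimes\tilde\sigma$ gives
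$$\mathbb E\,\Gamma_g(\tilde Y,\tilde Y')^2\le4\mathsf C+4\log(2/p).$$
Since $\langle g,D\rangle=|D|\,\Gamma_g(\tilde Y,\tilde Y')$, the Cauchy–Schwarz inequality yields
$$\mathbb E|D|^2\ge\frac{c_2^2}{4\mathsf C+4\log(2/p)}\ge\frac{c_3}\Lambda \tag{9}$$
for a constant $c_3>0$.

**Step 4: Undoing the normalization.** Let $H(z)=\mathbb E[F(Y)\mid Z=z]$. Let $\vartheta=H/|H|$, extended by a fixed unit vector where $H=0$. The triangle inequality gives
$$|F(y)|\,|\theta(y)-\vartheta(z)|\le|F(y)-H(z)|+\big||H(z)|-|F(y)|\big|\le2|F(y)-H(z)|.$$
Conditional expectation minimizes the mean squared error, so
$$\begin{aligned}
\mathbb E|D|^2&=2\,\mathbb E\big|\theta(\tilde Y)-\mathbb E[\theta(\tilde Y)\mid\tilde Z]\big|^2\le2\,\mathbb E|\theta(\tilde Y)-\vartheta(\tilde Z)|^2\\
&=\frac2r\,\mathbb E\big[|F(Y)|^2|\theta(Y)-\vartheta(Z)|^2\big]\le\frac8r\,\mathbb E|F(Y)-H(Z)|^2.
\end{aligned}$$
Together with (9), this proves the lemma. $\blacksquare$

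### A.4 Proof of Proposition 1

**Step 1: An initial finite-dimensional approximation.** Put $N=\exp(4\Lambda/\eta)$. If a probability density $q$ satisfies $\int q\log q\,dm\le\mathsf C$, then $q\log q\ge-1$ implies
$$\int_{\{q>N\}}q\,dm\le\Lambda/\log N=\eta/4. \tag{10}$$
Since $\mathcal S$ is standard Borel, $P_{a_0}$ has a jointly measurable density $p(s,y)$ with respect to $m$. Define an operator on $L^2(m)$ by
$$(A\phi)(y)=\int\phi(s)\,p(s,y)\mathbf 1\{p(s,y)\le N\}\,m(ds).$$
Its Hilbert–Schmidt norm is at most $N$.

Given $\rho$, let $q$ be the density of $\rho P_{a_0}$, and put $\phi=q\mathbf 1\{q\le N\}$. Then $\|\phi\|_{L^2(m)}\le N$. Applying (10) to $q$ and to each $p(s,\cdot)$ gives
$$\|\rho P_{a_0a_0}-(A\phi)m\|_1\le\eta/2.$$

Since $A$ is compact, there is a finite orthonormal family $e_1,\dots,e_J$ on whose orthogonal complement $A$ has norm at most $\eta/(4N)$. Set $w=a_0a_0$, $\sigma=m$, and $f=(Ae_1,\dots,Ae_J)$. Add zero coordinates if necessary, so that $J\ge r$. Then $\int|f|^2d\sigma\le N^2$, and
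$$\text{every }\rho\text{ has an }x\in\mathbb R^J\text{ with }|x|\le N\text{ and }\|\rho P_w-\langle x,f\rangle\sigma\|_1\le3\eta/4. \tag{11}$$

Property (11) is preserved by orthogonal changes of the coordinates of $f$. It is also preserved if a word $u$ is appended to $w$ and $(\sigma,f)$ is replaced by
$$\sigma'=\sigma P_u,\qquad f'(z)=\mathbb E[f(Y)\mid Z=z],\qquad\text{where }Y\sim\sigma,\ Z\sim P_u(Y,\cdot). \tag{12}$$
This follows from $(f\sigma)P_u=f'\sigma'$.

**Step 2: Decreasing a potential.** Let $\Psi$ be the sum of the $r\times r$ principal minors of $\Sigma=\int ff^\top d\sigma$. It is the $r$-th elementary symmetric polynomial in the eigenvalues of $\Sigma$. It is therefore invariant under orthogonal changes of coordinates, and initially $\Psi\le N^{2r}$.

Suppose that $\Psi>0$. Rotate so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. For sets $S$ of $r$ indices, put $\lambda_S=\prod_{j\in S}\lambda_j$, and define
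$$h_j=\frac1\Psi\sum_{S\ni j}\lambda_S,\qquad F_j=\sqrt{h_j/\lambda_j}\,f_j,$$
with $F_j=0$ if $\lambda_j=0$. Then $\int FF^\top d\sigma=\operatorname{diag}(h_j)$, where $0\le h_j\le1$ and $\sum_jh_j=r$. Lemma 3 therefore supplies a word $u$ with $|u|\le L+1$.

Perform the update (12). The new diagonal entries are $\Sigma'_{jj}=\lambda_j(1-d_j)$ with $d_j\in[0,1]$, where $d_j=0$ if $\lambda_j=0$. By the orthogonality of conditional expectation, the conclusion of Lemma 3 reads $\sum_jh_jd_j\ge c/\Lambda$. Hadamard's inequality bounds each principal minor of $\Sigma'$ by the product of its diagonal entries. Hence
$$\Psi'\le\sum_S\lambda_S\prod_{j\in S}(1-d_j)\le\sum_S\lambda_S\Big(1-\frac1r\sum_{j\in S}d_j\Big)\le\Psi\Big(1-\frac c{r\Lambda}\Big).$$

**Step 3: Conclusion.** Repeat Step 2 until $\Psi\le(\eta/(4N))^{2r}$. This takes at most
$$\big\lceil2r^2c^{-1}\Lambda\log(4N^2/\eta)\big\rceil$$
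rounds. Since $\log(4N^2/\eta)\le12\Lambda/\eta$, the resulting word has the claimed length.

Diagonalize the final $\Sigma$ with $\lambda_1\ge\dots\ge\lambda_J$. Then $\lambda_r^r\le\Psi$, so $\sqrt{\lambda_r}\le\eta/(4N)$. For $|x|\le N$,
$$\Big\|\sum_{j\ge r}x_jf_j\sigma\Big\|_1\le\Big(\sum_{j\ge r}x_j^2\lambda_j\Big)^{1/2}\le\eta/4.$$
By (11), the space $V=\operatorname{span}\{f_1\sigma,\dots,f_{r-1}\sigma\}$ has the required property. $\blacksquare$

### A.5 Proof of Theorem 1

Put $\Delta=1-4\varepsilon$. It suffices to reduce the diameter of the image of $\mathcal P$ to $\delta$. Appending the steering word of one resulting distribution then proves both conclusions, at the cost of at most $T$ further steps.

Suppose first that $\mathcal P$ is finite, and fix one of its members. For each other member in turn, apply Lemma 2 repeatedly to the current images of these two. After $\lceil24\Delta^{-1}\log(2/\delta)\rceil$ applications, they are within $\delta/2$, and later actions cannot increase this distance. The total length is $O\big(\Delta^{-1}T\Lambda|\mathcal P|\log(2/\delta)\big)$.

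For arbitrary $\mathcal P$, iterating Lemma 2 shows that the system is $(2,L,1/2)$-merging with $L=O(\Delta^{-1}T\Lambda)$. Apply Proposition 1 with $\eta=1/4$. It gives a word $u$ of length $O(\Delta^{-1}T\Lambda^3)$ and a space $V$ of dimension at most one. Since $\eta<1$, this space is nonzero, so $V=\mathbb Rv$ with $\|v\|_1=1$.

For any $\mu,\nu$, choose $s,t\in\mathbb R$ with $\|\mu P_u-sv\|_1\le1/4$ and $\|\nu P_u-tv\|_1\le1/4$. Then $|s|,|t|\in[3/4,5/4]$. Both $s\,v(\mathcal S)$ and $t\,v(\mathcal S)$ are positive, so $s$ and $t$ have the same sign. Thus $|s-t|\le1/2$ and $\|\mu P_u-\nu P_u\|\le1/2$.

Applying this bound to the normalized Jordan parts of $\mu-\nu$ gives
$$\|\mu P_u-\nu P_u\|\le\tfrac12\|\mu-\nu\|.$$
Repeating $u$ a total of $\lceil\log_2(1/\delta)\rceil$ times reduces the diameter to $\delta$. The shorter of the two constructions satisfies (3). $\blacksquare$

### A.6 Proof of Theorem 2

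Part 1 follows from Lemma 1 and Proposition 1 with $\eta=\delta/2$. Let $w$ and $V$ be the resulting word and space, and let $d=\dim V$, so that $1\le d\le r-1$.

Every $\rho P_w$ is within $\|\cdot\|_1$-distance $\eta$ of the shell $\{v\in V:1-\eta\le\|v\|_1\le1+\eta\}$. Take a maximal $\eta$-separated subset of this shell. The open balls in $V$ of radius $\eta/2$ around its points are disjoint and lie in the shell with radii $1\pm3\eta/2$. By comparing volumes, the number of points is at most
$$\frac{(1+3\eta/2)^d-(1-3\eta/2)^d}{(\eta/2)^d}\le K(r)\,\eta^{-(r-2)}.$$

The balls of radius $2\eta$ around these points cover all the measures $\rho P_w$. In each ball containing such a measure, choose one, say $\nu$, and put $w\,\mathsf w(\nu)$ in the list. Every $\rho P_w$ in that ball satisfies $\|\rho P_w-\nu\|\le2\eta=\delta$. Part 2 now follows from (1). $\blacksquare$

### A.7 Proofs of Corollaries 1 and 2

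**Corollary 1.** From $\rho P_{a_0}$, some policy has total cost less than $\bar V$. The first $\lceil\bar V/\kappa(\varepsilon)\rceil$ distributions on its trajectory cannot all be farther than $\varepsilon$ from $\rho_\star$. Counting the initial action $a_0$, we obtain $T_{\mathsf{fb}}(\varepsilon)\le\lceil\bar V/\kappa(\varepsilon)\rceil$.

Use Theorem 1 with $\varepsilon=1/8$ to reduce the diameter of $M(\mathcal S)$ to $\delta/2$. Steer one resulting distribution within $\delta/2$ of $\rho_\star$, and then repeat the action that preserves $\rho_\star$. That action cannot increase the distance to $\rho_\star$. $\blacksquare$

**Corollary 2.** Take $m=\mathcal N(0,(\varsigma^2+R^2/d)I_d)$. For $|x|\le R$,
$$\mathrm{KL}\big(\mathcal N(x,\varsigma^2I_d)\|m\big)=\frac d2\log\Big(1+\frac{R^2}{d\varsigma^2}\Big)+\frac{|x|^2-R^2}{2(\varsigma^2+R^2/d)}.$$
The last term is nonpositive, so Assumption 1 holds with $\mathsf C$ equal to the first term.

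Two Gaussians with covariance $\varsigma^2I_d$ and means $x,x'$ are at total variation distance at most $|x-x'|/(\sqrt{2\pi}\varsigma)$. Hence $W_1(\rho,\rho_\star)\le\varepsilon$ implies
$$\|\rho P_{a_0}-\rho_\star P_{a_0}\|\le\frac{\ell\varepsilon}{\sqrt{2\pi}\varsigma}<\frac15.$$
For the auxiliary target $\rho_\star P_{a_0}$, we therefore have $T_{\mathsf{fb}}(1/5)\le T+1$. Theorem 1 gives a word that reduces the total variation diameter of $M(\mathcal S)$ to $\delta$.

Append $a_0$, and then a word that steers one resulting distribution within $W_1$-distance $\varepsilon$ of $\rho_\star$. Coupling the states maximally and using the same noise shows that $W_1(\mu P_a,\nu P_a)\le2R\|\mu-\nu\|$ for every action $a$. Applied at the last step, this places all final distributions within $W_1$-distance $2R\delta$ of the steered one. $\blacksquare$

### A.8 Proof of Theorem 3

**Part 1.** Identify a distribution on $\{0,1\}$ with $x=\rho(\{1\})$, and take the target $x_\star=\frac12-\varepsilon$. The two actions are
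$$x\longmapsto\tfrac12\pm4\varepsilon\big(x-\tfrac12\big).$$
For every $x$, one of the two images lies in $[\frac12-2\varepsilon,\frac12]$, so $T_{\mathsf{fb}}(\varepsilon)=1$. Every word of length $k$ maps $[0,1]$ onto the interval with endpoints $\frac12\pm\frac12(4\varepsilon)^k$. The upper endpoint gives the stated error.

**Part 2.** Let $\rho_\star$ be uniform on $\{1,\dots,n\}$, and put $\lambda=\varepsilon^{1/T}$. The actions are the probability vectors $q$ with $q_i\ge\lambda/n$ for all $i$. Write $Q_i=q_1+\dots+q_i$, with $Q_0=0$. From state $i$, action $q$ draws $U$ uniformly from $(Q_{i-1},Q_i)$ and moves to $\lceil nU\rceil$. In particular, $qP_q=\rho_\star$.

Given $\rho$, choose $q=\lambda\rho_\star+(1-\lambda)\rho$. Then
$$\rho P_q-\rho_\star=(\rho-q)P_q=\lambda(\rho-\rho_\star)P_q.$$
This feedback contracts the error by $\lambda$ at every step, so $T_{\mathsf{fb}}(\varepsilon)\le T$.

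Suppose that two distributions are supported in $\{1,\dots,i\}$ and $\{j,\dots,n\}$, with gap $g=j-i-1\ge0$. After any action $q$, the gap is at least
$$\lfloor nQ_{j-1}\rfloor-\lceil nQ_i\rceil\ge\lambda g-2.$$
Put $c=2/(1-\lambda)$. Since $1-\lambda\ge(1-\varepsilon)/T$, we have $2\le c\le3T$.

Start from the point masses at $1$ and $n$. By induction, the gap after $k$ steps is at least $\lambda^kn-c$, as long as this number is nonnegative. The two distributions therefore have disjoint supports for all $k\le T\log(n/(3T))/\log(1/\varepsilon)$. At each such time, one of them is at distance at least $1/2$ from $\rho_\star$.

**Part 3.** Let $\rho_\star$ be uniform, and take as actions all doubly stochastic matrices with at most $3n$ nonzero entries. For each $\rho$, the polytope
$$\{P\ge0:\ P\mathbf 1=\mathbf 1,\ \rho_\star P=\rho_\star,\ \rho P=\rho_\star\}$$
contains the matrix with all entries equal to $1/n$. It is defined by $3n$ linear equations, so each of its vertices has at most $3n$ nonzero entries. Thus $T_{\mathsf{fb}}(0)=1$.

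Given a successful list of $N$ words, one of them serves a set of at least $n/N$ point masses. Let $k$ be its length, let $Y_0$ be uniform on that set, and let $Y_0,\dots,Y_k$ be the resulting chain. By double stochasticity, every $Y_t$ has law at most $N\rho_\star$. The row used at each step therefore has at most $3N$ nonzero entries in expectation. By Jensen's inequality, the conditional entropies satisfy $H(Y_{t+1}\mid Y_t)\le\log(3N)$, and hence
$$H(Y_k\mid Y_0)\le k\log(3N).$$

For each value of $Y_0$, the conditional law of $Y_k$ can be coupled with a uniform variable so that the two disagree with probability at most $1/2$. Fano's inequality gives
$$H(Y_k\mid Y_0)\ge\log n-\log2-\tfrac12\log n=\tfrac12\log(n/4).$$
Comparing the two bounds proves the claim. $\blacksquare$

## Appendix B: Technical Comparison with Related Approaches

### B.1 Switched Systems and Products of Stochastic Matrices

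The distinction between feedback and open-loop steering corresponds to that between pointwise and uniform convergence of matrix sets (Stanford and Urbano, 1994; Dai et al., 2011). There, the target is the origin, which every matrix fixes. Theorem 1 requires no fixed point and compares finite horizons.

If a set of $n\times n$ stochastic matrices has a product with a positive column, it has one of length $O(n^3)$. The worst-case length equals the worst-case reset length of a synchronizing automaton and is at least $(n-1)^2$; see Chevalier et al. (2017) and the references there. These results concern zero patterns and give no uniform contraction factor. Under (1) with $\varepsilon<1/4$, Theorem 1 proves that a contracting product exists and obtains contraction by $1/2$ in $O(T\log^3n/(1-4\varepsilon))$ steps.

### B.2 Cut-Matching Games

Khandekar et al. (2009) obtain a mixing product from $O(\log^2n)$ matchings, each chosen across a requested bisection. Spalding-Jamieson (2026) improves the number of rounds for the spectral guarantee of this game to $O(\log^2n/\log\log n)$. We have not tried to transfer that saving to our setting.

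Lemma 3 borrows from the cut-matching game the use of a random projection to decide what to merge. Its radial normalization and spreading argument follow Lee et al. (2014). In Lemma 3, capacity replaces the logarithm of the number of vertices, and the reference measure may change from round to round.

If all actions preserve $\rho_\star$, Step 1 in the proof of Lemma 1 already brings the given distributions together. The rest of that proof handles the displacement of the target, which does not occur in the cut-matching game.

### B.3 Actions as a Communication Channel

The capacity of the channel from action sequences to later observations was introduced as *empowerment* by Klyubin et al. (2005). Lemma 1 uses the channel from action sequences to the final state. To our knowledge, the new step is the use of steerability to turn memory of the initial distribution into memory of the actions, repeatedly and without accumulating error.
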